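# Greedy Removal Fails and Reservoir Removal Succeeds in Budgeted Passive-Aggressive Learning

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The budgeted multiclass passive-aggressive (BMPA) algorithm stores at most $B$ instances. To admit a new one, it removes an old one and projects its model onto the span of those that remain. Its known mistake bound contains the accumulated projection error, which has not been bounded in terms of the data. We ask whether any removal strategy makes this term unnecessary. The three published strategies do not. For every $B\ge7$, each makes linearly many mistakes on data that the Gaussian kernel in the plane separates with an absolute constant margin. The two greedy strategies err on every round after an initial segment. We then propose a strategy that protects a loss-weighted reservoir sample from removal. Without tuning or changing the update, it recovers the loss bound of the unbudgeted algorithm in expectation, up to a factor $1+O(U/\sqrt B)$, where $U$ is the scaled norm of the competitor. It competes with all $U\le\sqrt{B-2}-1$. This range is asymptotically optimal for two classes and within a factor $\sqrt2$ of optimal for any number of classes.

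**INDEX TERMS** Budget, kernel method, online multiclass classification, passive-aggressive algorithm, relative loss bound, reservoir sampling.

## I. INTRODUCTION

A kernel-based online learner represents its model by stored instances, called support elements (SEs). With limited memory, it must repeatedly decide which SE to give up. Wu, Lu, and Hang [1] studied this decision for the multiclass passive-aggressive (MPA) algorithm [2]. Their BMPA algorithm removes the oldest SE (BMPA-O), the SE with the least projection error (BMPA-P), or the SE with the smallest weights (BMPA-S).

Their mistake bound adds to the MPA bound a term involving the summed norms of all projection errors. BMPA-P minimizes this sum greedily. However, the sum is known only after the run. The bound therefore leaves a basic question unanswered: *if the budget is far larger than the number of mistakes MPA can make, which removal strategies guarantee that BMPA stops making mistakes?*

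For the Perceptron the question is trivial, because only mistakes are stored. MPA also stores instances with arbitrarily small positive loss, so even easy data can fill any budget. Moreover, each projection changes the weights on which later removals are based.

We make the following contributions.

1) We prove that BMPA-O, BMPA-P, and BMPA-S have no mistake bound in terms of the margin, however large the budget is. The last two can be made to reserve $B-1$ slots for irrelevant SEs.
2) We propose weighted reservoir removal (BMPA-W). It satisfies the MPA loss bound on arbitrary sequences, in expectation and up to a factor that tends to one as $B$ grows. To our knowledge, this is the first loss bound for a passive-aggressive algorithm under a hard budget that contains no run-dependent error term.
3) We show that BMPA-W handles a nearly optimal range of competitors, and we give a deterministic version for separable data.

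Section II reviews related work, and Section III fixes the setting. Section IV presents BMPA-W, Section V states the theorems, and Section VI concludes. Proofs are in the Appendix.

## II. RELATED WORK

### A. PROJECTION-BASED BUDGET MAINTENANCE

Wang and Vucetic [3] introduced budgeted passive-aggressive learning for two classes. A deletion score related to that of BMPA-P is used in sparse online Gaussian processes [4]. The bounds for budgeted gradient descent [5], like that of [1], contain the error caused by budget maintenance. The Projectron [6] and POLK [7] control each projection error by letting the number of SEs depend on the data.

### B. GUARANTEES ON A FIXED BUDGET

The Forgetron [8] competes with norms of order $\sqrt{B/\log B}$, and [8] shows that norm $\sqrt{B+1}$ is out of reach. The randomized budget Perceptron (RBP) [9] approaches this limit in expectation. Ahpatron [10] has the strongest deterministic mistake bound we know of in the literature. It discards half of its SEs at once and uses a tuned step size and a norm constraint. Li and Liao [11] give related regret bounds. None of these results covers the BMPA update. TABLE 1 compares the closest ones.

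**TABLE 1.** Guarantees against a competitor of scaled norm $U$.

| Method | Quantity bounded | Needs a norm bound | Price of the budget |
|---|---|---|---|
| BMPA-O/P/S [1] | Squared hinge loss | No | Can be linear in $T$ (Theorem 1) |
| RBP [9] | Expected mistakes | No | A factor, and a term growing with $B$ |
| Ahpatron [10] | Mistakes | Yes | Factor $1+O(U/\sqrt B)$ on the competitor's loss |
| BMPA-W | Expected squared hinge loss | No | Factor $1+O(U/\sqrt B)$ on the MPA bound |

### C. SAMPLING

Loss-dependent sampling is used in sparse passive-aggressive learning [12], which limits the number of SEs only in expectation. Unbiased removal is used in [13]. Our sampler consists of independent size-one weighted reservoirs [14], and its unweighted form appears in [15]. The analysis combines Maurey's approximation by sampling [16] with Novikoff's argument [17]. The new step is to use the sample only to decide which SEs survive, and to control the projected model through it.

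## III. PROBLEM SETTING

### A. BMPA ALGORITHM

Let $\mathcal H$ be the reproducing kernel Hilbert space of a kernel $k$ with $k(x,x)=R^2$, and write $k_x=k(x,\cdot)$. A model for $m\ge2$ classes is $F=(f^1,\dots,f^m)\in\mathcal H^m$, with $\|F\|^2=\sum_s\|f^s\|^2$. For $\alpha\in\mathbb R^m$ and $f\in\mathcal H$, put $\alpha f=(\alpha^1f,\dots,\alpha^mf)$. Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$.

On round $t$ the model is $F_t=\sum_{i\in\mathcal I_t}\alpha_ik_{x_i}$, starting from $F_1=0$. It predicts a class of highest score at $x_t$. Given the label $y_t$, let $s_t$ be a highest-scoring wrong class, and define
$$\ell_t=\max\{0,\,1-f_t^{y_t}(x_t)+f_t^{s_t}(x_t)\},\qquad \tau_t=\frac{\ell_t}{2R^2},\qquad z_t=(e_{y_t}-e_{s_t})k_{x_t}.$$
A mistake implies $\ell_t\ge1$.

If $\ell_t=0$, nothing changes. Otherwise $t$ enters the index set, and one index of $\mathcal I_t$ leaves if $|\mathcal I_t|=B$. By [1, (23)], the update is
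$$F_{t+1}=\mathcal P_t(F_t+\tau_tz_t),\tag{1}$$
where $\mathcal P_t$ projects each hypothesis orthogonally onto $\operatorname{span}\{k_{x_i}:i\in\mathcal I_{t+1}\}$. Projection preserves values at stored instances. Hence $f^{y_t}-f^{s_t}$ equals $1$ at $x_t$ after an update.

BMPA-O removes $\min\mathcal I_t$. BMPA-S removes the index $q$ minimizing $\|\alpha_q\|$. BMPA-P removes the index minimizing the *cost*
$$\|\alpha_q\|^2\operatorname{dist}^2\big(k_{x_q},\operatorname{span}\{k_{x_i}:i\in(\mathcal I_t\setminus\{q\})\cup\{t\}\}\big).$$

### B. KNOWN BOUNDS

Fix a sequence of $T$ examples and a competitor $G\in\mathcal H^m$ with hinge losses $\lambda_t$. Put
$$U=\sqrt2R\|G\|,\qquad L=\sum_t\lambda_t^2,\qquad\lambda_{\max}=\max_t\lambda_t\le1+U.$$
Without a budget, MPA satisfies [2]
$$\sum_t\ell_t^2\le(U+2\sqrt L)^2.\tag{2}$$
For BMPA, [1, Theorem 1] adds $2R\,(\|G\|\sum_t\|\Delta_t\|)^{1/2}$ inside the square, where $\Delta_t=F_t+\tau_tz_t-F_{t+1}$ is the projection error.

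## IV. RESERVOIR REMOVAL ON A FIXED BUDGET

Dividing the kernel by $2R^2$ changes neither the functions $F_t$ nor $U$. In this section and Appendices A–C, we therefore assume $\|z_t\|=1$, $\tau_t=\ell_t$, and $\|G\|=U$.

### A. BMPA-W ALGORITHM

The learner places $n$ tokens on its SEs, where $2\le n\le B-1$. The default is $n=B-1$. An SE may hold several tokens, and an SE holding a token cannot be removed. Let $A_t=\sum_{i<t}\tau_i$.

> **Algorithm 1** BMPA-W, on a round with $\ell_t>0$
> 1. Move each token independently to index $t$ with probability $\tau_t/A_{t+1}$.
> 2. If $|\mathcal I_t|=B$, remove any index of $\mathcal I_t$ that holds no token.
> 3. Add $t$ and update the model by (1).

All tokens are placed on the first round, and step 2 is possible because $n<B$. The tokens add $O(B)$ work to the $O(B^2)$ update of [1]. Any rule may be used in step 2, so the tokens can also safeguard an existing strategy.

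### B. CANCELLATION OF PROJECTION ERRORS

Let $J_1,\dots,J_n$ be the token positions before round $t$. Define
$$Y_t=\frac{A_t}{n}\sum_{j=1}^nz_{J_j},\qquad D_t=Y_t-F_t,\qquad\Psi_t=(n-1)\|D_t\|^2+\|Y_t\|^2,$$
with $Y_1=0$. Write $\mathbb E_t$ for expectation given everything before the token moves of round $t$.

*Proposition 1: BMPA-W satisfies*
$$\mathbb E_tY_{t+1}=Y_t+\tau_tz_t,\qquad\mathbb E_t\Psi_{t+1}\le\Psi_t+A_{t+1}^2-A_t^2.\tag{3}$$
*Consequently,*
$$\mathbb E\|D_t\|^2\le\frac{\mathbb EA_t^2}{n-1},\qquad\mathbb E\|D_t\|\le\sqrt{\frac2{n-1}}\;\mathbb EA_t.\tag{4}$$

The vector $Y_t$ estimates the sum of the unprojected updates without bias, and it always lies in the stored span. Projection can thus only bring the model closer to it. Since $\mathbb E\sum_t\Delta_t=\mathbb ED_{T+1}$, (4) controls the expected *vector sum* of the projection errors. No bound on the sum of their norms is needed.

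### C. DETERMINISTIC BUDGET MAINTENANCE

The method of conditional expectations gives a deterministic version. Fix the token moves one at a time, never increasing the conditional expectation of
$$(n-1)\|Y_{t+1}-F_t-\tau_tz_t\|^2+\|Y_{t+1}\|^2.\tag{5}$$
This is a quadratic function of the moves. It can be computed from the stored instances and weights if each SE also keeps its pair $(y_i,s_i)$.

## V. THEORETICAL ANALYSIS

### A. FAILURE OF THE PUBLISHED STRATEGIES

*Theorem 1: Let $k(x,x')=\exp(-\|x-x'\|^2/2)$ on $\mathbb R^2$. There is an absolute constant $U_0$ with the following property. Fix $m\ge3$, $B\ge7$, $T$, and a deterministic tie-breaking rule. For each strategy below, there is a sequence of $T$ examples with distinct instances, and a competitor with $L=0$ and $U\le U_0$, such that:*

1) *BMPA-O makes at least $\lfloor T/(B+1)\rfloor$ mistakes;*
2) *BMPA-S makes at least $T-B-2$ mistakes;*
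3) *BMPA-P makes at least $T-T_0$ mistakes, where $T_0$ does not depend on $T$.*

By (2), MPA makes at most $U_0^2$ mistakes on these sequences. All their Gram matrices are strictly positive definite, as [1] assumes.

BMPA-O forgets because small losses flush its memory. The greedy strategies fail for the opposite reason. In a nearly dependent set, every SE can have a large weight, and every SE can be needed to represent one and the same direction. Each SE then looks too valuable to remove, and only one slot remains usable.

*Remark:* Theorem 1 concerns the worst case in exact arithmetic. Its instances occupy two bounded regions whose separation depends on $B$ and $T$. It does not conflict with the experiments in [1].

### B. RELATIVE LOSS BOUNDS

*Theorem 2: For every fixed sequence and every competitor $G$, the following hold.*

1) *If $\rho=U\sqrt{2/(n-1)}<1$, then BMPA-W satisfies*
$$\mathbb E\sum_t\ell_t^2\le\left(\frac{U+2\sqrt L}{1-\rho}\right)^2.$$
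2) *If $\rho'=U/\sqrt{n-1}+\lambda_{\max}/n<1$, which holds whenever $U\le\sqrt{n-1}-1$, then BMPA-W satisfies*
$$\mathbb E\sum_t\ell_t\le2\left(\frac{U+2\sqrt L}{1-\rho'}\right)^2.$$
3) *If $L=0$ and $U^2<n-1$, then the deterministic version satisfies $\sum_t\ell_t^2\le U^2/(1-\rho')^2$.*

Each sum also bounds the number of mistakes. The first bound tends to (2) as $n$ grows. On the sequences of Theorem 1, BMPA-W with $n=B-1$ makes at most $4U_0^2$ expected mistakes once $B\ge8U_0^2+2$.

*Remark:* The example of [8] shows that the range of $U$ is nearly optimal. Take $B+1$ instances with orthonormal kernels, all labeled $1$. The competitor $(e_1-\frac1m\sum_se_s)\sum_ik_{x_i}$ has $L=0$ and $U^2=2(1-1/m)(B+1)$. Under uniform draws, any model supported on $B$ of these instances has expected loss at least $1/(B+1)$ per round. For $m=2$, no strategy therefore reaches $U=\sqrt{B+1}$, while BMPA-W reaches $\sqrt{B-2}-1$.

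### C. COMPETITIVENESS

Bounds for budget Perceptrons use $L_1=\sum_t\lambda_t$. To compare with them, we clip the step as in PA-I [2].

*Corollary 1: Run Algorithm 1 with $\tau_t=\min\{\ell_t,1\}/(2R^2)$. If $\rho<1$, the expected number of mistakes is at most*
$$\frac{L_1}{1-\rho}+\frac{U\sqrt{L_1}}{(1-\rho)^{3/2}}+\frac{U^2}{(1-\rho)^2}.$$

For two classes, $B\ge50$, and $U\le\sqrt B/4$, the main bound of Ahpatron [10] has leading term $(1+12U/\sqrt B)L_1$ when the algorithm is tuned to $U$. In the same range, Corollary 1 with $n=B-1$ has leading term at most $(1+2.3U/\sqrt B)L_1$. It needs no tuning and holds for any number of classes. Ahpatron's bound is deterministic, whereas ours holds in expectation.

## VI. CONCLUSION

The removal strategy decides whether BMPA inherits the guarantee of MPA. Age, weight, and one-step projection error can each mislead the learner at arbitrarily large budgets. Protecting a loss-weighted sample restores the guarantee with nearly the least possible memory. We have not evaluated BMPA-W experimentally, and we do not know whether a deterministic removal strategy can match Theorem 2 on nonseparable data.

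## APPENDIX

### A. PROOF OF PROPOSITION 1

Each token stays with probability $A_t/A_{t+1}$, which gives the identity in (3). Put $\xi_t=Y_{t+1}-Y_t-\tau_tz_t$. Independence of the moves gives
$$v_t:=\mathbb E_t\|\xi_t\|^2=\frac{\tau_tA_t}{n^2}\sum_j\|z_t-z_{J_j}\|^2=\frac{2\tau_t}{n}\big(A_t-\langle z_t,Y_t\rangle\big),$$
with $v_1=0$.

All tokens lie in $\mathcal I_{t+1}$, so $\mathcal P_tY_{t+1}=Y_{t+1}$ and $D_{t+1}=\mathcal P_t(D_t+\xi_t)$. Thus $\Psi_{t+1}$ is at most (5) for every outcome, even though $\mathcal P_t$ depends on the moves. The conditional expectation of (5) is
$$\Psi_t+2\tau_t\langle z_t,Y_t\rangle+\tau_t^2+nv_t=\Psi_t+A_{t+1}^2-A_t^2.$$
This proves (3), and summing gives the first bound in (4). It also shows that the deterministic version maintains $\Psi_t\le A_t^2$.

The value $A_{t+1}\ge A_t$ is known before the moves. With the convention $0/0=0$, (3) therefore gives
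$$\mathbb E_t[\Psi_{t+1}/A_{t+1}]\le\Psi_t/A_t+2\tau_t.$$
Hence $(n-1)\,\mathbb E[\|D_t\|^2/A_t]\le2\,\mathbb EA_t$. The Cauchy–Schwarz inequality yields the second bound. ∎

### B. PROOF OF THEOREM 2

We omit the subscript $T+1$. Let $Q=\sum_t\tau_t^2$ and $\Gamma_t=\sum_{i<t}\tau_i\lambda_i$, so that $\Gamma\le\sqrt{QL}$. On an update, $\langle F_t,z_t\rangle=1-\ell_t\le1-\tau_t$. Projections do not increase norms, so
$$\|F\|^2\le2A-Q.\tag{6}$$
Also, $\langle G,z_t\rangle\ge1-\lambda_t$ on every round.

*Part 1.* Put $a=\mathbb EA$ and $q=\mathbb EQ$. By (3), $\mathbb E\langle G,Y\rangle\ge a-\mathbb E\Gamma$. By (4) and (6), $\mathbb E\langle G,Y\rangle\le U\sqrt{2a-q}+\rho a$. Hence
$$(1-\rho)a\le\mathbb E\Gamma+U\sqrt{2a-q}.\tag{7}$$
Now use $\mathbb E\Gamma\le\sqrt{qL}$ and
$$U\sqrt{2a-q}\le(1-\rho)\Big(a-\frac q2\Big)+\frac{U^2}{2(1-\rho)}.$$
The terms in $a$ cancel. For $w=(1-\rho)\sqrt q$ we obtain $w^2\le2w\sqrt L+U^2$, so $w\le U+2\sqrt L$.

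*Part 2.* Let $\Lambda_t=(A_t/n)\sum_j\lambda_{J_j}$, with $\Lambda_1=0$. As in (3), $\Lambda_t-\Gamma_t$ is a martingale. Its increment has conditional variance
$$\frac{\tau_tA_t}{n^2}\sum_j(\lambda_t-\lambda_{J_j})^2\le\frac{\lambda_{\max}}n\tau_t(A_t\lambda_t+\Lambda_t)\le\frac{\lambda_{\max}}n\big(\mathbb E_t[A_{t+1}\Lambda_{t+1}]-A_t\Lambda_t\big).$$
Write $|X|_2=(\mathbb EX^2)^{1/2}$. Summing gives $|\Lambda-\Gamma|_2^2\le(\lambda_{\max}/n)|A|_2|\Lambda|_2$. The triangle inequality and $2\sqrt{xy}\le x+y$ then yield
$$|\Lambda|_2\le2|\Gamma|_2+(\lambda_{\max}/n)|A|_2.$$
For every outcome, (6) gives $\Gamma\le\sqrt{2AL}$ and
$$A-\Lambda\le\langle G,Y\rangle\le U\sqrt{2A-Q}+U\|D\|.\tag{8}$$
Taking $|\cdot|_2$ and applying (4), we get
$$(1-\rho')|A|_2\le(U+2\sqrt L)\sqrt{2|A|_2}.$$
Since $\mathbb EA\le|A|_2$, the bound follows. If $b=\sqrt{n-1}$ and $U\le b-1$, then $\rho'\le1-1/b+b/(b^2+1)<1$.

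*Part 3.* Here $\Lambda=0$ and $U\|D\|\le\rho'A$. Thus (8) gives $(1-\rho')A\le U\sqrt{2A-Q}$, and the calculation of Part 1 applies. ∎

### C. PROOF OF COROLLARY 1

The proofs of Proposition 1, (6), and (7) hold unchanged for clipped steps. Now $\Gamma\le L_1$ and $a\ge q\ge1$, and $q$ bounds the expected number of mistakes.

Since $\sqrt{2a-q}\le a/\sqrt q$, (7) gives $a(1-\rho-U/\sqrt q)\le L_1$. Whatever the sign of the bracket, it follows that $(1-\rho)q\le L_1+U\sqrt q$. Hence $\sqrt q\le U/(1-\rho)+\sqrt{L_1/(1-\rho)}$. Substituting this back proves the claim. ∎

### D. PROOF OF THEOREM 1

Here $R=1$ and $\tau_t=\ell_t/2$. We identify a real number $u$ with the point $(u,0)$.

#### 1) TWO REGIONS

Each construction uses two bounded regions, each described in its own coordinates. The second is translated by $(d,0)$. In the *decoupled model*, kernel values between the regions are replaced by zero, so updates and projections act on each region separately.

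We will show that the decoupled model has positive loss on every round and makes the stated number of mistakes. This will hold however ties are broken from the first use of the second region onward.

The true run then makes that many mistakes for all large $d$. Otherwise, choose $d\to\infty$ along runs that make fewer mistakes and share all their discrete decisions. The Gram matrices converge to a positive definite limit. By induction on $t$, the weights converge to those of a decoupled run with the same decisions: weak inequalities survive the limit, and a positive limiting loss forces an update. That run makes the same predictions, a contradiction.

In each region, the instances lie in at most two disjoint compact sets, with one label per set. These sets do not depend on $m$, $B$, or $T$. The space $\mathcal H$ is dense in the continuous functions on any compact set [19]. So each set has a fixed function in $\mathcal H$ that is at least $2$ on it and at most $1/4$ in absolute value on the other set of its region.

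Functions in $\mathcal H$ vanish at infinity, so for large $d$ the bound $1/4$ also holds on the other region. Let $g^s$ be the sum of the functions of the sets labeled $s$. The margin of $G=(g^s)$ is at least $2-3/4>1$. Translation preserves norms, so $U$ is bounded by an absolute constant.

#### 2) THREE LEMMAS

*Lemma 1: Suppose a region starts without SEs and receives increasing points of the horizontal axis with label $1$, none of which is removed. Then every loss is positive.*

*Proof:* After round $t$, the function $f^1-f^{s_t}$ equals $1$ at $x_t$. It is a nonnegative combination of Gaussians centered at or to the left of $x_t$, so it is below $1$ farther right. ∎

Fix an absolute constant $\delta>0$, to be chosen at the end. The *trap* is a sequence of distinct points in the second region. They come alternately from $[0,\delta]$ with label $1$ and from $[2\delta,3\delta]$ with label $2$.

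*Lemma 2: Suppose the first trap point is stored and the other $B-1$ SEs lie in the first region. Suppose these all have weight norm above $1$ (for BMPA-S), or all have cost above $9\delta^2$ when a trap point arrives (for BMPA-P). Then every remaining trap round is a mistake.*

*Proof:* We maintain that the model in the second region is $\beta k_x$, where $x$ is the last trap point, and that:

- the coordinates of $\beta$ sum to zero;
- only the coordinate of the last label is positive;
- $\sigma=\beta^1+\beta^2\in[0,1/2]$ and $\|\beta\|\le1$.

Initially $\beta=(e_1-e_s)/2$ for some $s\ne1$, so this holds.

At the next point $x'$ the last label is predicted, which is a mistake. The SE $x$ has weight norm at most $1$ and cost at most $1-k(x,x')^2\le9\delta^2$. It is therefore removed, and the first region is unchanged.

The coordinates $s\ge3$ are multiplied by $k(x,x')$. The new and old labels receive weights $(\sigma'+1)/2$ and $(\sigma'-1)/2$, where $\sigma'=k(x,x')\sigma$. The new squared norm is at most $(1+\sigma'^2)/2+\sigma'^2<1$. ∎

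The last lemma is a standard flat-limit computation (cf. [18]). Put $h_j(u)=e^{-u^2/2}u^j/\sqrt{j!}$. Since $\sum_jh_j(u)h_j(u')=k(u,u')$, we may write $k_u=\sum_{j\ge0}h_j(u)\phi_j$ with orthonormal $\phi_j$.

*Lemma 3: Fix distinct reals $u_1,\dots,u_p$. As $\varepsilon\to0$, the projection onto $\operatorname{span}\{k_{\varepsilon u_i}\}$ converges in norm to the projection onto $\operatorname{span}\{\phi_0,\dots,\phi_{p-1}\}$. The same holds after adjoining a fixed $k_u$, $u\ne0$, to both spans. Moreover, there are constants $C_i\ne0$ such that every $f=\sum_{i=1}^pb_ik_{\varepsilon i}$ satisfies*
$$\varepsilon^{p-1}b_i=C_i\langle f,\phi_{p-1}\rangle+O(\varepsilon\|f\|).\tag{9}$$

*Proof:* The divided differences of $u\mapsto e^{u^2/2}k_u$ form a basis of the span and converge to $\phi_j/\sqrt{j!}$, $j<p$. These limits remain independent when $k_u$ is adjoined. For (9), invert the Vandermonde system
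$$\sum_ib_ie^{-\varepsilon^2i^2/2}\,i^j=\varepsilon^{-j}\sqrt{j!}\,\langle f,\phi_j\rangle,\qquad0\le j<p.$$
This gives $C_i=\sqrt{(p-1)!}\big/\prod_{l\ne i}(i-l)$. ∎

#### 3) OLDEST REMOVAL

Present blocks of $B+1$ new points, alternating between the regions. A block consists of $B$ increasing points of $[0,1]$ with label $1$, followed by a point of $[2,3]$ with label $2$.

Inductively, a block starts with no SE in its region. By Lemma 1, its first $B$ rounds have positive loss, so they remove all earlier SEs. On its last round, $f^1>0\ge f^s$ for every $s\ne1$. Thus each complete block contains a mistake.

#### 4) SMALLEST REMOVAL

Let $p=B-1\ge6$, and let $\varepsilon$ be sufficiently small in terms of $p$. All points of the first region have label $1$ and lie in $[-1,1]\times[0,1]$.

*Filling the budget.* Present $-1,\varepsilon,2\varepsilon,\dots,(p-1)\varepsilon$. Each difference $\mu_s=f^1-f^s$ is a nonnegative combination of their kernels, with coefficient $a_s\in\{1/2,1\}$ on $k_{-1}$. That term decreases by at least $c\varepsilon$ between consecutive points, for some $c>0$. By the proof of Lemma 1, all losses lie in $[c\varepsilon,1]$. The current loss at $p\varepsilon$ is also at least $c\varepsilon$.

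An update raises every $\mu_s$ at the current point by at least half the loss. There have been at least five updates near $0$, so
$$31/32-O(\varepsilon)\le\min_s\mu_s(0)\le1+O(\varepsilon).$$
Replacing each $k_{\varepsilon i}$ by $k_0$ gives
$$\mu_s(-\tfrac12)=e^{-1/8}\big(\mu_s(0)+(1-e^{-1/2})a_s\big)+O(\varepsilon).$$
The margin at $-1/2$ therefore lies in $[1.02,1.24]$.

Since $F(u,\eta)=e^{-\eta^2/2}F(u,0)$, some point $v=(-1/2,\eta)$ with $0<\eta<1$ has loss exactly $2\varepsilon^2$. Present $v$. The budget is now full, and $v$ has the smallest weight norm, $\sqrt2\varepsilon^2$.

*Inflating the weights.* Present $p\varepsilon$. Its loss is at least $c\varepsilon-2\varepsilon^2>0$, so $v$ is removed.

Let $V=\operatorname{span}\{k_{\varepsilon i}:1\le i\le p\}$. The projection of $k_v$ onto $V+\operatorname{span}\{k_{-1}\}$ is $e^{-\eta^2/2}$ times that of $k_{-1/2}$. Write the latter as $w_\varepsilon+\theta_\varepsilon k_{-1}$ with $w_\varepsilon\in V$. By Lemma 3,
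$$\theta_\varepsilon\to\theta=\frac{\sum_{j\ge p}h_j(-\frac12)h_j(-1)}{\sum_{j\ge p}h_j(-1)^2}.$$
This is a weighted mean of the ratios $h_j(-\frac12)/h_j(-1)=e^{3/8}2^{-j}$ over $j\ge p$. Consequently,
$$\langle w_\varepsilon,\phi_{p-1}\rangle\to h_{p-1}(-1)\big(e^{3/8}2^{1-p}-\theta\big)\ne0.$$
By (9), the weight of each point $\varepsilon i$ now has norm of order $\varepsilon^{3-p}$. The weight of $-1$ changes by $O(\varepsilon^2)$.

*Closing the trap.* The first trap point, on round $B+2$, therefore removes $-1$. Just before this, the model is $\alpha k_{-1}+\alpha'k_0+O(\varepsilon)$ in norm, with $\|\alpha\|=1/\sqrt2$ and $\alpha'$ bounded. Its projection onto $V$ has $\phi_{p-1}$-coordinate $\alpha h_{p-1}(-1)+o(1)$.

By (9), all $B-1$ weights in the first region have norm of order $\varepsilon^{1-p}$, which exceeds $1$. Lemma 2 gives a mistake on every later round.

#### 5) PROJECTION REMOVAL

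Let $p=B-2$ and $\varepsilon\le1/p$. Present the *fillers* $\varepsilon,\dots,p\varepsilon$ with label $1$. Let $W$ be the span of their kernels, $\alpha_i^0$ their weights, and $F^0$ the resulting model.

By the proof of Lemma 1, each step is at least $(1-e^{-\varepsilon^2/2})/2$. The last updated difference equals $1$ at $p\varepsilon$, so the steps sum to at most $e^{1/2}$. Hence $\|F^0\|<3$. On the segment $\{4\}\times[0,1]$, any two scores differ by at most $2e^{-4}<0.04$.

Let $y$ be a class of lowest score at $(4,0)$. Present the points
$$v_j=(4,\eta_j),\qquad\eta_j=1-j/N,\qquad j=0,\dots,N,$$
with label $y$. Insert the first trap point between $v_0$ and $v_1$, which fills the budget. Resume the trap after $v_N$.

We claim that, for $N$ large in terms of $p$ and $\varepsilon$, every $v_j$ has positive loss and every $v_{j+1}$ removes $v_j$. The loss at $v_0$ is at least $1$. Assume the claim through the round of $v_j$. Implied constants below depend only on $p$ and $\varepsilon$, and "the model" means its part in the first region.

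*Form of the model.* Let $a$ be the projection of $k_4$ onto $W$, and let $\nu=\|a\|^2\in(0,1)$. The component of $k_{v_i}$ orthogonal to $W$ is $q_i=k_{v_i}-e^{-\eta_i^2/2}a$, and
$$\langle q_i,q_l\rangle=e^{-(\eta_i^2+\eta_l^2)/2}(e^{\eta_i\eta_l}-\nu).$$
The projection of $k_{v_i}$ onto $W+\operatorname{span}\{k_{v_{i+1}}\}$ is therefore $\theta_ik_{v_{i+1}}-\omega_ia$, where
$$\theta_i=\frac{\langle q_i,q_{i+1}\rangle}{\|q_{i+1}\|^2}>0,\qquad\omega_i=e^{-\eta_i^2/2}\left(\frac{e^{\eta_i\eta_{i+1}}-\nu}{e^{\eta_{i+1}^2}-\nu}-1\right)\ge0.$$
Thus the model is $F^0-\gamma_ja+\beta_jk_{v_j}$, with $\gamma_0=0$ and
$$\beta_{i+1}=\theta_i\beta_i+\tau(e_y-e_s),\qquad\gamma_{i+1}=\gamma_i+\omega_i\beta_i.\tag{10}$$
Here $\tau$ and $s$ are the step and the wrong class on the round of $v_{i+1}$. In particular, $\beta_j$ and $\gamma_j$ are nonnegative combinations of the vectors $e_y-e_s$.

*The next loss is positive.* By the choice of $y$, each difference $f^y-f^s$ on the segment has the form
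$$w\,e^{-\eta^2/2}+w'e^{-(\eta-\eta_j)^2/2},\qquad w\le0<w'.$$
It strictly decreases when $\eta$ moves from $\eta_j$ to $\eta_{j+1}$. One of these differences equals $1$ at $\eta_j$, so $v_{j+1}$ has positive loss.

*The model stays bounded.* Let $S$ be the sum of the steps on the segment so far. A step $\tau$ raises the inner product of the model with $e_ya$ by at least $\tau\nu e^{-1/2}$. The projections preserve this inner product because $a\in W$. The same step raises the squared norm by at most $2\tau$. Hence
$$\nu e^{-1/2}S\le6+\sqrt{2S}.$$
So the model has norm at most some $C(\nu)\ge1$, where $C$ is a fixed nonincreasing function.

*The filler weights stay away from zero.* Put $c_i=\|q_i\|\beta_i$. Then $\|c_i\|$ is the norm of the model's component orthogonal to $W$, so $\|c_i\|\le C(\nu)$. By (10),
$$c_{i+1}=\cos\angle(q_i,q_{i+1})\,c_i+\tau\|q_{i+1}\|(e_y-e_s).$$
We have $\|q_i\|^2\ge1-\nu$ and $\|q_i-q_{i+1}\|\le1/N$. Each cosine is thus $1-O(N^{-2})$, and their product exceeds $0.9$ for large $N$.

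The step at $v_0$ lies in $[0.5,0.52]$. After it, one difference equals $1$ and the others are at most $0.52$. Since $m\ge3$, for large $N$ the round of $v_1$ updates a different wrong class, with step at least $0.24$. Also $\|q_0\|,\|q_1\|\ge3/4$.

It follows that three fixed coordinates of $c_i$ have fixed signs and absolute value at least $0.15$ for $1\le i\le j$. Put $\kappa=0.15/C(\nu)$. Each of these coordinates of $\beta_i$ has absolute value at least $\kappa\|\beta_i\|$. Because the signs agree, the same property holds for the nonnegative combination $\gamma_j-\gamma_1$ when $j\ge1$.

Write $a=\sum_ia_ik_{\varepsilon i}$. Filler $i$ has weight $\alpha_i^0-a_i\gamma_j$, and $\alpha_i^0$ has only two nonzero coordinates. For $j\ge1$ and $r=\|a_i(\gamma_j-\gamma_1)\|$, this gives
$$\|\alpha_i^0-a_i(\gamma_j-\gamma_1)\|\ge\max\{\kappa r,\ \|\alpha_i^0\|-r\}\ge\kappa\|\alpha_i^0\|/2.$$
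Since $\gamma_1=O(1/N)$, the weight has norm at least $\kappa\|\alpha_i^0\|/3$ for large $N$. This also holds for $j=0$.

*The next removal is $v_j$.* Choose $\psi_i\in W+\operatorname{span}\{k_4\}$ equal to $1$ at filler $i$, and to $0$ at the other fillers and at $(4,0)$. It vanishes on the entire segment. Hence $k_{\varepsilon i}$ has distance at least $1/\|\psi_i\|$ from the span of the kernels of the other fillers and of all segment points.

Every filler therefore costs at least some $c_*(p,\varepsilon)>0$, independent of $N$ and $m$. The trap point costs $1/2$. The cost of $v_j$ is at most
$$\frac{\|\beta_j\|^2}{N^2}\le\frac{C(\nu)^2}{(1-\nu)N^2}.$$
For large $N$ this is the smallest cost, which completes the induction.

*The final costs are uniformly positive.* When the trap resumes, $v_N=(4,0)$ costs $\|c_N\|^2\ge0.15^2$, and each filler costs at least $c_*(p,\varepsilon)$. It remains to make the filler bound independent of $p$.

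As $\varepsilon\to0$, $\nu\to\sum_{j<p}h_j(4)^2$. So $\nu\ge1/2$ for large $p$ and small $\varepsilon$. Since $h_j(4)^2=(16/j)h_{j-1}(4)^2$, every $f\in\operatorname{span}\{\phi_0,\dots,\phi_{p-2},k_4\}$ satisfies
$$\sum_{j\ge p}\langle f,\phi_j\rangle^2\le\frac{16}p\|f\|^2.$$
By Lemma 3, for small $\varepsilon$, every $f$ spanned by $k_4$ and $p-1$ filler kernels has a component orthogonal to $W$ of norm at most $5\|f\|/\sqrt p$.

Removing a filler would thus shrink that component of the model from at least $0.15$ to at most $5C(1/2)/\sqrt p$. Its cost is therefore at least $0.01$ whenever $p\ge p_0$, for an absolute constant $p_0$. For the finitely many $p<p_0$, take $\varepsilon=1/p$ and use $c_*(p,1/p)$.

All final costs now exceed one absolute positive constant. Choose $\delta$ so that $9\delta^2$ is smaller than this constant. Lemma 2 gives a mistake on every round after $T_0=p+N+2$. ∎
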